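# Strong Duality for Integral Set Packing Polyhedra Whose Long Rows Are Column-Finite

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study primal/dual pairs of infinite covering and packing linear programs with unit costs, a 0/1 matrix with finite rows, and an integer right-hand side that is bounded along each column. Suppose that the finite truncations of the packing polyhedron have integral extreme points. We show that an integral pair of solutions satisfying complementary slackness exists whenever each column meets only finitely many rows with three or more non-zero entries. The other rows are unrestricted, and the index sets may have any cardinality. This extends Aharoni's infinite König theorem from bipartite graphs to a class of perfect matrices. The threshold is sharp: if infinitely many rows with three entries may share a column, duality fails for a totally unimodular matrix with right-hand sides in $\{1,2\}$.

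## 1 Introduction

For a finite set packing problem, integrality of the polytope implies a combinatorial min-max theorem. This result of Fulkerson [12] and Lovász [16] contains König's theorem and underlies the polyhedral theory of perfect graphs. In infinite dimensions both optimal values are usually infinite, and their equality says little. The meaningful form of duality is then the existence of two solutions that satisfy complementary slackness. For bipartite graphs this is a deep theorem of Aharoni [1].

Rademacher, Toriello and Vielma [17] adopted complementary slackness as the definition of optimality for general packing and covering programs. They proved by compactness that optimal pairs exist when all rows and columns have finite support. They also showed that integrality of extreme points passes from finite truncations to the infinite packing polyhedron, and proposed integrality as a first step towards duality without finite supports. Their duality theorem and Aharoni's cover different ground: the first allows general rows but no infinite column, and the second allows infinite columns but only two entries per row.

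In this paper we join the two for set packing polyhedra. We consider 0/1 matrices with finite rows, unit costs, and integer right-hand sides bounded along each column. Call a row *long* if it has at least three non-zero entries. We prove that if the truncations are integral, then column finiteness is needed only for the submatrix of long rows (Theorem 7). Thus an arbitrary infinite graph may be superimposed on a locally finite hypergraph, provided the result is integral. We assume neither countability nor total unimodularity, and there is no uniform bound on row lengths or weights. We also show that integrality alone is not enough: the theorem becomes false if "three" is replaced by "four" (Theorem 24).

The difficulty is that an infinite column may be saturated by a different row in each truncation, and by no row in the limit. For bipartite graphs one avoids this by moving prices monotonically from one side to the other, but with long rows there are no sides. Instead, we show that integrality forces the problem to look like a graph *from the point of view of any one infinite column*. This uses the three-in-a-tree theorem of Chudnovsky and Seymour [10]. The edges of this graph are infinite subproblems with finite boundaries. Repeating the decomposition gives a tree of subproblems that may have infinite branches, and we solve them simultaneously by a fixed point argument.

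Section 2 fixes notation and reviews earlier results. Section 3 proves the duality theorem, and Section 4 applies it to perfect graphs and to normal and balanced hypergraphs. Section 5 examines the assumptions.

## 2 Definitions and Previous Work

Let $I$ and $J$ be arbitrary sets, $A\in\{0,1\}^{I\times J}$ and $b\in\mathbb R_+^I$. We regard a row as the set of columns in which it has a one, and write $j\in i$ when $a_{ij}=1$. Let $K_j=\{i: j\in i\}$, and call column $j$ *infinite* if $K_j$ is. A row is *short* if it has at most two columns and *long* otherwise. A sum of non-negative terms is the supremum of its finite subsums.

**Definition 1** (CS Optimality [17])**.** Consider the pair

$$(P)\quad \inf\Big\{\sum_{j\in J}x_j:\ \sum_{j\in i}x_j\ge b_i\ \ \forall i\in I,\ \ x\ge 0\Big\},$$

$$(D)\quad \sup\Big\{\sum_{i\in I}b_iy_i:\ \sum_{i\in K_j}y_i\le 1\ \ \forall j\in J,\ \ y\ge 0\Big\}.$$

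Feasible solutions $x,y$ are *CS optimal* if $y_i>0$ implies $\sum_{j\in i}x_j=b_i$, and $x_j>0$ implies $\sum_{i\in K_j}y_i=1$.

**Definition 2.** The matrix $A$ is *perfect* if, for every finite $V\subseteq I$, the truncation
$$\Big\{y\in\mathbb R_+^V:\ \sum_{i\in K_j\cap V}y_i\le 1\ \ \forall j\in J\Big\}$$
has integral extreme points.

This is the integrality hypothesis of [17, Theorem 14]. A *packing* is a set of pairwise disjoint rows. For a finite set $F$ of rows, $\nu(F)$ is the largest $b$-weight of a packing in $F$. The *conflict graph* has the rows as vertices, two being adjacent if they share a column. An *odd hole* is an induced cycle of odd length at least five.

The proof of our main theorem uses three known results.

**Theorem 3** (Fulkerson [12], Lovász [16])**.** *For a finite 0/1 matrix with non-empty rows, the following are equivalent:*

*i) the matrix is perfect;*

*ii) for every non-negative integral $b$, both (P) and (D) have integral optimal solutions;*

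*iii) in every subset of the rows, the largest size of a packing equals the least number of columns meeting all these rows.*

**Theorem 4** (Aharoni [1])**.** *Every bipartite graph has a matching $L$ and a vertex cover consisting of exactly one end of each edge of $L$.*

**Definition 5** (Strip Decomposition)**.** A *strip decomposition* of a graph assigns to each vertex $x$ two sets of *nodes*, $\operatorname{end}(x)\subseteq\operatorname{cell}(x)$. Here $1\le|\operatorname{cell}(x)|\le3$, and $\operatorname{end}(x)=\varnothing$ unless $|\operatorname{cell}(x)|=2$. Vertices $x,y$ with different cells must satisfy the following conditions.

a) If both cells have size two, then $x,y$ are adjacent if and only if $\operatorname{end}(x)\cap\operatorname{end}(y)\ne\varnothing$.

b) If $\operatorname{cell}(x)=\{u\}$ and $x,y$ are adjacent, then $u\in\operatorname{end}(y)$.

c) If $|\operatorname{cell}(x)|=3$ and $x,y$ are adjacent, then $\operatorname{end}(y)$ is a two-element subset of $\operatorname{cell}(x)$.

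The vertices with a given cell form a *strip* if the cell has size two, and a *patch* otherwise. We write $B_u=\{x:u\in\operatorname{end}(x)\}$.

Note that all neighbors of a patch lie in strips, and that two neighbors of a patch in different strips are adjacent.

**Theorem 6** (Chudnovsky and Seymour [10])**.** *Let $Z$ be a set of at least two vertices in a finite connected graph, such that no induced tree contains three vertices of $Z$. Then the graph has a strip decomposition in which no patch meets $Z$ and each strip contains at most two vertices of $Z$.*

Definition 5 is a relabeling of the extended strip decompositions of [10]. There, each vertex of $Z$ is by itself an end set of a strip, which gives the form stated here.

Beyond Theorem 4, complementary slackness is known for weighted bipartite graphs [6], for fractional matchings in graphs [7], and for disjoint paths and separators [3]. Strongly maximal matchings in weighted graphs are studied in [4]. For hypergraphs, the compactness method of [17] goes back to Aharoni and Holzman [5]. The question of when duality passes from finite subhypergraphs to an infinite hypergraph was raised by Aharoni [2, Problem 6.7]; see also [13, Section 6]. Several recent results are negative. Hollom [14] disproved the conjectured chain/antichain duality for posets without infinite antichains. Hollom and Randall Shaw [15] constructed 3-uniform hypergraphs with no strongly maximal matching.

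## 3 LP Duality

We work under the following conditions.

**Assumption 1.** Every row is finite and non-empty, $b\in\mathbb Z_+^I$, and $\beta_j:=\sup\{b_i:i\in K_j\}$ is finite for every $j$, where $\sup\varnothing=0$.

**Assumption 2.** Every column belongs to only finitely many long rows.

**Theorem 7.** *Under Assumptions 1 and 2, if $A$ is perfect then (P)/(D) has an integral CS optimal pair.*

Assumption 1 is in force throughout this section. We first reduce the theorem to a statement about packings. Call two sets of rows $M,N$ *close* if their symmetric difference is finite, and in that case write $b(N)-b(M)$ for $b(N\setminus M)-b(M\setminus N)$.

**Definition 8.** A packing $M\subseteq F$ is *locally optimal in $F$* if $b(N)-b(M)\le0$ for every packing $N\subseteq F$ close to $M$. An *odd ring* is a cyclic sequence of an odd number $n\ge3$ of distinct rows, such that consecutive rows share a column and no column lies in three of the rows.

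**Theorem 9.** *Under Assumptions 1 and 2, if there is no odd ring then $I$ has a locally optimal packing.*

**Lemma 10.** *If $A$ is perfect and $M$ is locally optimal in $I$, then the incidence vector of $M$ belongs to an integral CS optimal pair.*

*Proof.* We need $x\in\prod_j\{0,\dots,\beta_j\}$ that satisfies every row, is tight on the rows of $M$, and vanishes on the columns not used by $M$. Each condition involves finitely many coordinates. By Tychonoff's theorem it suffices to satisfy the conditions for a finite set $V$ of rows, together with the vanishing conditions.

Let $V'$ consist of $V$ and the finitely many rows of $M$ that meet a row of $V$. Any packing in $V'$ can be combined with $M\setminus V'$, so $M\cap V'$ has maximum weight in $V'$. By Theorem 3 it is optimal for the truncation of (D) to $V'$, and the dual of this truncation has an integral optimal solution $x$. Optimality gives $x_j\le\beta_j$. Extend $x$ by zeros. Finite complementary slackness gives the required conditions. $\square$

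*Proof of Theorem 7 from Theorem 9.* On an odd ring, the vector with all entries $1/2$ is feasible. It is the only solution of the tight equations $y_i+y_{i'}=1$ for consecutive rows $i,i'$, so it is an extreme point of a truncation. Hence a perfect matrix has no odd ring, and Theorem 9 and Lemma 10 apply. $\square$

The rest of this section proves Theorem 9. We will often set aside finitely many columns.

**Lemma 11.** *Let $\sigma$ be a finite set of columns, and let $M$ be locally optimal among the rows of $F$ that avoid $\sigma$. Then $F$ has a locally optimal packing close to $M$.*

*Proof.* Let $N\subseteq F$ be a packing close to $M$. Its rows meeting $\sigma$ weigh at most $\sum_{j\in\sigma}\beta_j$ in total, so the integer $b(N)-b(M)$ is at most this number. Choose $N$ to maximize it. $\square$

### 3.1 Decomposition Trees

For $P\subseteq I$, the *boundary* $\partial P$ is the set of columns that belong both to a row of $P$ and to a row outside $P$. A *piece* is a non-empty set of rows with finite boundary.

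**Definition 12.** A partition of a piece $P$ into pieces is *solvable* if every $F\subseteq P$ that meets each part in a finite set has a locally optimal packing. A *decomposition tree* is a rooted tree labeled by pieces such that:

i) the root is $I$, and the leaves are exactly the vertices labeled by single rows;

ii) the children of every other piece form a solvable partition of it;

iii) on every infinite branch $P_0\supseteq P_1\supseteq\cdots$, each column $j$ satisfies $K_j\cap P_n=\varnothing$ for all large $n$.

A piece may have any number of children. By iii), the pieces containing a given row form a finite path from the root to a leaf.

**Proposition 13.** *If the conflict graph is connected and a decomposition tree exists, then $I$ has a locally optimal packing.*

*Proof.* We may assume $|I|\ge2$, so that each leaf has a non-empty boundary. For a piece $P$, a set $F\subseteq P$ and $\sigma\subseteq\partial P$, let $F[\sigma]$ be the set of rows of $F$ that avoid $\partial P\setminus\sigma$. A *profile* of $P$ is a function
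$$\varphi(\sigma)=\nu(F[\sigma])-\nu(F[\varnothing]),\qquad \sigma\subseteq\partial P,$$
arising from a finite $F\subseteq P$. Profiles are non-decreasing and take integer values between $0$ and $\sum_{j\in\partial P}\beta_j$. Hence $P$ has finitely many profiles.

*Step 1: profiles of the children give a profile of the parent.* Choose a profile $\varphi_Q$ for each child $Q$ of $P$, arising from a finite set $F_Q$, and put $F=\bigcup_QF_Q$. By solvability, $F[\varnothing]$ has a locally optimal packing $M_\varnothing$. By Lemma 11, each $F[\sigma]$ has a locally optimal packing $M_\sigma$ close to $M_\varnothing$. Define
$$\varphi(\sigma)=b(M_\sigma)-b(M_\varnothing).$$
We say that any $\varphi$ obtained in this way is *supported* by $(\varphi_Q)$.

Let $C=\bigcap_\sigma M_\sigma$ and $F_0=\bigcup_\sigma M_\sigma\setminus C$. The set $F_0$ is finite, and its rows are disjoint from those of $C$. Local optimality gives $\nu(F_0[\sigma])=b(M_\sigma\setminus C)$. Thus $\varphi$ is the profile arising from $F_0$.

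*Step 2: a consistent choice of profiles.* We define sets $R_\alpha(P)$ for all ordinals $\alpha$. For a leaf $P$, the only member of $R_\alpha(P)$ is the profile arising from $P$ itself. For any other piece, $R_0(P)$ contains all profiles, and $R_{\alpha+1}(P)$ contains those supported by some family with $\varphi_Q\in R_\alpha(Q)$ for all $Q$. At limit ordinals we take intersections.

These sets decrease with $\alpha$. They remain non-empty at successor stages by Step 1, and at limit stages because they are finite. At some ordinal they have all stabilized. Working down from the root, we can therefore choose profiles $\varphi_P$ such that each non-leaf profile is supported by those of its children. We fix the sets $F_Q$ and packings $M_\sigma$ witnessing this.

*Step 3: allocating the columns.* Call $\sigma\subseteq\partial P$ *minimal* if $\varphi_P$ is smaller on every proper subset of $\sigma$. We choose minimal sets $\sigma_P$ from the root down, starting with $\sigma_I=\varnothing$.

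Given $\sigma_P$, let $M=M_{\sigma_P}$. For each child $Q$, let $\rho_Q$ be the set of columns of $\partial Q$ used by $M\cap Q$. The sets $\rho_Q$ are pairwise disjoint, and $M\cap Q$ has maximum weight in $F_Q[\rho_Q]$. Choose a minimal $\sigma_Q\subseteq\rho_Q$ with $\varphi_Q(\sigma_Q)=\varphi_Q(\rho_Q)$.

Suppose the sets $\tau_Q\subseteq\partial Q$ are pairwise disjoint and equal $\sigma_Q$ for all but finitely many $Q$. With $\tau=\partial P\cap\bigcup_Q\tau_Q$, we claim that
$$\sum_Q\big(\varphi_Q(\tau_Q)-\varphi_Q(\sigma_Q)\big)\le\varphi_P(\tau)-\varphi_P(\sigma_P).\tag{1}$$
Call $Q$ changed if $\tau_Q\ne\sigma_Q$. Take the changed children, and also each child $Q$ for which $\rho_Q$ meets $\partial P$ or meets $\tau_{Q'}$ for a changed $Q'$. In each of these finitely many children, replace $M\cap Q$ by a maximum weight packing of $F_Q[\tau_Q]$. The result is a packing in $F[\tau]$, and its gain over $M$ is the left side of (1). Comparison with $M_\tau$ proves (1).

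Taking $\tau_Q=\sigma_Q$ for all $Q$ and using the minimality of $\sigma_P$, we obtain
$$\sigma_P=\partial P\cap\bigcup_Q\sigma_Q.\tag{2}$$

*Step 4: the packing.* At a leaf $\{i\}$, a minimal set is either $\varnothing$ or $\partial\{i\}$. Let $M^*=\{i:\sigma_{\{i\}}\ne\varnothing\}$.

For every $P$, the set of columns of $\partial P$ used by $M^*\cap P$ is exactly $\sigma_P$. One inclusion follows by applying (2) upwards from a leaf. For the other, (2) passes each $j\in\sigma_P$ to a child, then to a grandchild, and so on, and this process reaches a leaf by Definition 12 iii). Since siblings have disjoint sets $\sigma_Q$, it follows that $M^*$ is a packing.

Let $N$ be a packing close to $M^*$, and let $\tau_P$ be the set of columns of $\partial P$ used by $N\cap P$. The inequality
$$b(N\cap P)-b(M^*\cap P)\le\varphi_P(\tau_P)-\varphi_P(\sigma_P)$$
holds at the leaves, and wherever $N\cap P=M^*\cap P$. Only finitely many pieces remain, and for these it follows from (1) by upward induction. At the root it says that $b(N)-b(M^*)\le0$. $\square$

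### 3.2 Weighted Matchings

In this subsection the rows are the edges of a graph and the columns are its vertices. The first lemma is a weighted König theorem in the sense of Aharoni and Korman [6]. We derive the form we need from Theorem 4 by the Hungarian method.

**Lemma 14.** *A bipartite graph with weights satisfying Assumption 1 has a locally optimal matching.*

*Proof.* Let the sides be $U$ and $W$. For prices $p\in\mathbb Z_+^W$, let $s_u$ be the maximum of $0$ and the numbers $b_{uw}-p_w$ over edges $uw$. An edge is *tight* if $s_u+p_w=b_{uw}$. Put $U^+=\{u:s_u>0\}$ and $W^+=\{w:p_w>0\}$. Starting from $p=0$, we maintain a matching $N$ of tight edges whose set of ends in $W$ is $W^+$. In particular, $p_w\le\beta_w$.

Apply Theorem 4 to the graph of tight edges meeting $U^+$, obtaining a matching $L$ and a cover $C$. If $C\cap W\ne\varnothing$, raise the prices on $C\cap W$ by one and give these vertices their partners in $L$. Each such partner $u$ lies in $U^+\setminus C$, so all its tight edges ended in $C\cap W$. Hence $s_u$ falls by one, its edge in $L$ stays tight, and it was not the $N$-partner of a vertex of $W\setminus C$. The retained edges of $N$ also stay tight, so the invariant is preserved.

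Repeat this transfinitely. Each vertex of $W$ changes its price and partner only finitely often, so at limit stages we take the eventual values, which again preserves the invariant. The process must stop, and then $C\cap W=\varnothing$. Since each vertex of $U^+$ has a tight edge, $L$ covers $U^+$.

In each component of $L\cup N$, take $L$ if the component has a vertex of $U^+$ missed by $N$, and take $N$ otherwise. This gives a matching $M$ of tight edges covering $U^+\cup W^+$. If $M'$ is close to $M$, then $b(M'\setminus M)$ is at most the sum of $s$ and $p$ over the ends of $M'\setminus M$. Each end with a positive value is covered by $M\setminus M'$, so this sum is at most $b(M\setminus M')$. $\square$

**Lemma 15.** *The conclusion of Lemma 14 holds for any graph in which each block can be made bipartite by deleting finitely many vertices.*

*Proof.* We may assume that the graph is connected. Root its block tree at a vertex. For a vertex $v$, let $P_v$ consist of the edges of all blocks below $v$. For a block $B$, let $P_B$ consist of the edges of $B$ and of all blocks below it. Partition $P_v$ into the sets $P_B$ for the blocks immediately below $v$. Partition $P_B$ into the single edges of $B$ and the non-empty sets $P_v$ immediately below $B$. All boundaries are finite, and Definition 12 iii) holds.

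The first kind of partition is solvable by Lemma 11, since deleting $v$ from a set that is finite in each part leaves disjoint finite graphs. For the second kind, we must treat a subgraph of $B$ with a finite graph $F_v$ hanging at each vertex $v$. We may replace $F_v$ by a pendant edge of weight $\nu(F_v)-\nu(F_v-v)$, and then apply Lemmas 14 and 11. Proposition 13 completes the proof. $\square$

### 3.3 Strip Decompositions

**Lemma 16.** *Theorem 6 holds for all graphs, finite or infinite, without the assumptions of connectivity and $|Z|\ge2$.*

*Proof.* In a finite graph, treat the components separately using disjoint sets of nodes. A component with at most one vertex of $Z$ becomes a single strip with no ends.

For an infinite graph, choose such a decomposition for each non-empty finite vertex set $U$. Take an ultrafilter on these sets that contains $\{U:x\in U\}$ for every vertex $x$. Define the node set and the sets $\operatorname{cell}(x)$ and $\operatorname{end}(x)$ as ultraproducts. Every required condition concerns at most three vertices and sets of at most three nodes, so it is preserved. $\square$

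The passage from strip decompositions to matchings in the next proof follows the finite algorithm of Chudnovsky, Pilipczuk, Pilipczuk and Thomassé [9].

**Lemma 17.** *Suppose that the conflict graph of $F\subseteq I$ has no odd hole, and has a strip decomposition whose strips and patches are finite. Then $F$ has a locally optimal packing.*

*Proof.* *Step 1: reduction to claims.* For a strip $e$ and a subset $S$ of its cell, let $e[S]=\{x\in e:\operatorname{end}(x)\subseteq S\}$. Each column meets at most one patch, so the union $D_e$ of the patches adjacent to $e$ is finite. Define
$$g_e(S)=\nu(e[S]\cup D_e)-\nu(D_e).$$

A *system of claims* assigns to each strip $e$ a subset $S_e$ of its cell, with these sets pairwise disjoint. The *particle* of $e$ consists of $e[S_e]$ and the patches adjacent to $e[S_e]$. By Definition 5, the particles and the remaining patches are pairwise disjoint and have no edges between them. Let $M$ be the union of maximum weight packings in all these sets. We show that $M$ is locally optimal if no change of finitely many claims increases the sum of the $g_e(S_e)$.

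Let $N$ be a packing close to $M$. Let $\mathcal E$ be the finite set consisting of:

- the strips on which $M$ and $N$ differ;
- the strips whose claims meet the cell of such a strip;
- the strips whose particles contain a patch on which $M$ and $N$ differ.

For $e\in\mathcal E$, let $S'_e$ be the set of ends of the rows of $N\cap e$. For other strips let $S'_e=S_e$. This is again a system of claims.

Let $\mathcal D$ consist of the patches on which $M$ and $N$ differ, and those in the old or new particles of strips in $\mathcal E$. None lies in the particle of a strip outside $\mathcal E$. On the union of $\mathcal E$ and $\mathcal D$, the weight of $M$ is
$$\sum_{e\in\mathcal E}g_e(S_e)+\sum_{D\in\mathcal D}\nu(D),$$
and the weight of $N$ is at most the same expression with $S'_e$ in place of $S_e$. Elsewhere the packings agree, so $b(N)-b(M)\le0$.

*Step 2: reduction to matchings.* For a strip $e$ with cell $\{u,v\}$, let $p,q,r$ be the values of $g_e-g_e(\varnothing)$ at $\{u\},\{v\},\{u,v\}$. Then $0\le p,q\le r$. Form a graph $\Gamma$ from the nodes by adding the following gadget for each strip, with new internal and pendant vertices.

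| Case | Weights on a path from $u$ to $v$ | Weights of pendant edges at $u$, $v$ |
|---|---|---|
| $r=p+q$ | no path | $p,\ q$ |
| $r>p+q$ (*odd* strip) | $r-q,\ r-p-q,\ r-p$ | $p,\ q$ |
| $r<p+q$ (*even* strip) | $p,\ q$ | $r-q,\ r-p$ |

In each case, the best matching in the gadget that avoids $\{u,v\}\setminus S$ has weight $g_e(S)$ plus a constant independent of $S$. A locally optimal matching of $\Gamma$ therefore gives the claims needed in Step 1.

Each weight at a node $u$ has the form $g_e(S\cup\{u\})-g_e(S)$, so it is at most the weight of some packing in $B_u$. Either $B_u$ lies in one strip and is finite, or it contains rows from two strips. In the second case every row of $B_u$ meets one of those two rows. In both cases the packings in $B_u$ have bounded weight, so $\Gamma$ satisfies Assumption 1.

*Step 3: parity.* We claim that an odd or even strip $e$ contains an induced path with only its first vertex in $B_u$ and only its last vertex in $B_v$, whose number of vertices is odd or even, respectively.

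Let $(S,S')=(\{u,v\},\varnothing)$ in the odd case, and $(S,S')=(\{u\},\{v\})$ in the even case. Take maximum weight packings $N$ in $e[S]\cup D_e$ and $N'$ in $e[S']\cup D_e$. Their symmetric difference induces a bipartite graph containing all their rows in $B_u\cup B_v$. If no component met both $B_u$ and $B_v$, exchanging $N$ and $N'$ on the components meeting $B_v$ would give
$$g_e(S)+g_e(S')\le g_e(S\triangle\{v\})+g_e(S'\triangle\{v\}),$$
contrary to the case we are in.

So there is a shortest path from $B_u$ to $B_v$ in this bipartite graph. Its ends are on the same side in the odd case and on opposite sides in the even case. It uses no patch, since the vertices just before and after a visit to a patch would both lie in $B_u$ or both lie in $B_v$. This proves the claim.

Let $\Gamma_0$ be the graph with an edge for each odd strip and a path of length two for each even strip. Along a cycle of $\Gamma_0$, the paths just found form an induced cycle of the conflict graph, of the same parity and at least the same length. Thus every odd cycle of $\Gamma_0$ is a triangle.

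If a block of $\Gamma_0$ contains a triangle, then every edge of the block meets that triangle. Otherwise, 2-connectivity would give a path of length at least three between two vertices of the triangle, internally disjoint from it. Closing this path with one or two triangle edges would give an odd cycle of length at least five.

Finally, $\Gamma$ arises from $\Gamma_0$ by subdividing some edges twice and adding pendant edges. Hence each block of $\Gamma$ becomes bipartite after deleting at most three vertices, and Lemma 15 applies. $\square$

### 3.4 Separating an Infinite Column

To *subdivide* an incidence $j\in i$, take two new columns $p,q$, replace $j$ by $p$ in row $i$, and add the rows
$$m=\{p,q\},\qquad z=\{q,j\},$$
both of weight $\beta_j+1$. We call $z$ a *spoke*, $m$ its *mate*, and $q$ their *link*. Any set of incidences may be subdivided simultaneously, and Assumption 1 is preserved.

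**Lemma 18.** *If the subdivided system has a locally optimal packing, then so does the original system.*

*Proof.* Let $M'$ be locally optimal after subdivision. It contains exactly one row of each pair $m,z$, since if it contained neither, adding $m$ and removing $i$ if present would improve it. Thus $i\in M'$ implies $z\in M'$, and the original rows in $M'$ form a packing $M$ of the original system.

Let $N$ be a packing close to $M$. Extend it to the subdivided system as follows. For each subdivided incidence $j\in i$, take $z$ if $i\in N$. If $i\notin N$, take $m$ when $j$ lies in a row of $N\setminus M$, and otherwise keep the choice made by $M'$. The result is a packing $N'$ close to $M'$, and $b(N)-b(M)=b(N')-b(M')\le0$. $\square$

Now assume the hypotheses of Theorem 9, and subdivide every incidence between a short row and an infinite column. We work in the resulting system for the rest of this section. By Assumption 2,

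$$\text{every column belongs to only finitely many rows that are not spokes.}\tag{3}$$

**Lemma 19.** *The conflict graph of the subdivided system has no odd hole.*

*Proof.* A short row on a hole meets its two neighbors in different columns. Hence, if an odd hole contains one of the rows $i,m,z$ of a subdivided incidence, it contains all three consecutively. Deleting the spokes and mates leaves an odd number of original rows in cyclic order, with consecutive rows sharing an original column.

There is more than one such row, because the neighbor of a spoke other than its mate is, or is a spoke of, a different original row. Each of these rows that originally contained a column $j$ is represented on the hole by a row of the clique $K_j$, so at most two of them contained $j$. They therefore form an odd ring, a contradiction. $\square$

**Lemma 20.** *Let $P$ be a piece and $j\in\partial P$ an infinite column such that $P\cap K_j$ consists of spokes. Then $P$ has a solvable partition in which each part contains at most two rows of $K_j$.*

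*Proof.* Let $Z=P\cap K_j$, and let $G$ be the conflict graph of $P$ with the edges inside $Z$ deleted. Each vertex of $Z$ has degree at most one in $G$.

Suppose an induced tree of $G$ contains three vertices of $Z$. It contains three paths from a common center to these vertices, otherwise disjoint. A mate has degree at most two and cannot be the center, so each path has length at least two. Two of the lengths have the same parity. These two paths and the deleted edge between their ends form an odd hole, contrary to Lemma 19. Hence Lemma 16 gives a strip decomposition of $G$. We obtain the partition in three steps.

1. A patch whose neighbors lie in exactly one strip is added to the part containing that strip. A patch without neighbors is a part by itself.
2. Each remaining patch whose neighbors all lie in some $B_u$ is assigned to one such node $u$, and the patches assigned to the same node are united. Every other patch has a three-element cell and has neighbors in all three corresponding strips; call it *triangular*. Call the unions and the triangular patches *junctions*.
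3. Each spoke that lies in a strip and has its mate in a junction is moved to the part containing that junction.

Every junction has neighbors in at least two strips, and its neighbors in different strips are adjacent. So a moved spoke has degree at least two and is not in $Z$. Each part therefore contains at most two rows of $K_j$.

*Solvability.* A strip with cell $\{u,v\}$ is adjacent to at most two junctions assigned to nodes. Suppose it loses a spoke $z$ to a triangular patch with cell $\{u,v,w\}$. Then $\operatorname{end}(z)=\{u,v\}$, and the neighbors of $z$ in strips form a clique. There can be no second triangular patch with cell $\{u,v,w'\}$. Indeed, this clique would then contain rows with the disjoint cells $\{v,w\}$ and $\{u,w'\}$.

Thus each strip meets at most four parts, and each patch meets one. If $F\subseteq P$ is finite in each part, it is finite in each strip and patch. Lemma 17 applies to $F\setminus K_j$, and Lemma 11 restores column $j$.

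*Finite boundaries.* A patch without neighbors has its boundary in $\partial P$. To each other part we associate a set $X$. For the part of a strip, $X$ consists of the rows of that strip with a neighbor in another strip; these include all its rows adjacent to junctions. For the part of a junction, $X$ is the set of neighbors of that junction before step 3. In both cases, every boundary column of the part outside $\partial P$ belongs to a row of $X$.

There are at most two rows such that each row of $X$ meets one of them. For a strip, take a row of $B_u$ outside the strip for each node $u$ of its cell for which one exists. For a junction, take two neighbors in different strips. By (3), $X$ contains finitely many rows that are not spokes, and the rows of $X$ use finitely many columns that are not links.

It remains to count the links whose spoke $z$ and mate $m$ lie in different parts. By steps 1 and 3, $m$ lies in a strip, and $z$ lies in a junction or in another strip. The row $m$ belongs to the set $X$ of its own part. If $z$ lies in a junction, $m$ also belongs to the set $X$ of that junction. These cases contribute finitely many links to each part.

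If $z$ lies in a strip $e$, then $z$ and $m$ have a common end $u$. The row $m$ is adjacent to all of $B_u\cap e$ and has degree at most two, so $|B_u\cap e|\le2$. This contributes at most four links to the part of $e$. Hence every part is a piece. $\square$

*Proof of Theorem 9.* By Lemma 18 we may work in the subdivided system, and we may assume that its conflict graph is connected and has at least two vertices. We construct a decomposition tree. To *split off* finitely many rows of a piece is to make each of them a child and to make the remainder, if non-empty, one further child. Such a partition is solvable because it has finitely many parts.

At the root, split off one row. Every later piece $P$ has a non-empty boundary. If $|P|\ge2$, choose the column $j\in\partial P$ that entered the boundary earliest on the path from the root, breaking ties by a fixed well-ordering. Then proceed as follows.

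- If $P\cap K_j$ is finite, split it off.
- If it is infinite and contains rows that are not spokes, split those off, using (3).
- Otherwise, apply Lemma 20.

Consider an infinite branch $(P_n)$. A column that enters the boundary stays there until it no longer meets the piece. Suppose some column stays forever, and take the first such column in the order of priority. Only finitely many columns precede it, and they all disappear. It is then chosen at every step, and it disappears after at most three steps, a contradiction.

So a column $j$ meeting every $P_n$ never enters the boundary, and $K_j\subseteq\bigcap_nP_n$. This intersection is then a non-empty proper subset of $I$. By connectivity, some column meets both it and its complement. That column eventually stays in the boundary forever, again a contradiction. Definition 12 iii) holds, and Proposition 13 completes the proof. $\square$

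## 4 Application to Hypergraphs and Perfect Graphs

A hypergraph is *normal* if, in each finite set of its edges, the largest size of a matching equals the least size of a vertex cover. Theorems 3 and 7 with $b\equiv1$ give the following result, which is Theorem 4 when all edges have size two.

**Corollary 21.** *Let $H$ be a normal hypergraph of any cardinality with finite non-empty edges. Suppose each vertex lies in only finitely many edges of size at least three. Then $H$ has a matching and a vertex cover consisting of exactly one vertex from each edge of the matching.*

As in [17], a graph is *perfect* if all its finite induced subgraphs are.

**Corollary 22.** *Let $G$ be a perfect graph in which each vertex lies in finitely many maximal cliques. Suppose each maximal clique contains only finitely many vertices that lie in three or more maximal cliques. Then $G$ has a stable set $S$ and a partition into cliques each of which meets $S$.*

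*Proof.* Take the vertices as rows, the maximal cliques as columns, and $b\equiv1$. This matrix is perfect by Chvátal's description of the stable set polytope [11]. Theorem 7 gives a stable set and a cover by cliques, such that each clique contains one vertex of the stable set and each such vertex lies in one clique. Shrink the cover to a partition. $\square$

Assumption 2 can be dropped if the chords of odd cycles occur at finite columns. An *odd cycle* of $A$ is a cyclic sequence $i_1,j_1,\dots,i_n,j_n$ of distinct rows and columns, with $n\ge3$ odd and $j_k$ belonging to $i_k$ and $i_{k+1}$. The matrix is *balanced* if every odd cycle has a column belonging to a third row of the cycle. Balanced matrices are perfect [8].

**Corollary 23.** *Under Assumption 1, suppose every odd cycle has a finite column that belongs to a third row of the cycle. Then (P)/(D) has an integral CS optimal pair. In particular, this holds if $A$ has no odd cycle.*

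*Proof.* Subdivide all incidences at infinite columns. The new system satisfies Assumption 2. Suppose it has an odd ring, and choose a common column for each two consecutive rows. These columns are distinct, so each spoke or mate on the ring uses both its columns. Deleting the spokes and mates as in Lemma 19 leaves an odd cycle of $A$ in which each finite column belongs to just two of the rows, a contradiction. Now apply Theorem 9, Lemma 18 and Lemma 10. $\square$

## 5 Necessity of the Assumptions

Assumption 2 cannot be relaxed to allow infinitely many rows of size three in a column. Our example is a planning problem. One unit can be sold in each period, machine $n$ is available during periods $1,\dots,n$, and each production run has a setup cost. Every run must end, but any two runs can be merged on a later machine. This merging idea appears in van der Zypen's example [19], and our encoding is a weighted version of a gadget from [15].

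**Theorem 24.** *There is a countable totally unimodular 0/1 matrix with at most three ones in each row, and a vector $b\in\{1,2\}^I$, for which (P)/(D) has no CS optimal pair, integral or not.*

*Proof.* Take a column $t$ for each period $t\ge1$. For each machine $n\ge1$, take the following rows, in which the columns $p_{n,t}$ and $q_{n,t}$ are private to that machine:
$$\{p_{n,t},\,t,\,q_{n,t}\}\ \text{ of weight }2\quad(1\le t\le n),\qquad \{q_{n,t},\,p_{n,t+1}\}\ \text{ of weight }1\quad(0\le t\le n).$$
Form a directed tree in which $t$ is an arc from node $t-1$ to node $t$, each $p_{n,t}$ is a pendant arc entering node $t-1$, and each $q_{n,t}$ is a pendant arc leaving node $t$. Every row is a directed path. Hence $A$ is the transpose of a network matrix and is totally unimodular [18, Section 19.3].

Suppose $(x,y)$ is CS optimal, and put $d_t=1-x_t$. Let $u_{n,t}$ be the value of $y$ on $\{p_{n,t},t,q_{n,t}\}$, with $u_{n,t}=0$ for $t=0$ and $t>n$. Consider the finite program on the rows of machine $n$, with the period columns deleted and their prices $x_t$ subtracted from the weights. By complementary slackness, $y$ is optimal for this program. Optimizing over the rows of weight one shows that $u_n$ maximizes
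$$f(u)=\sum_td_tu_t-\sum_t(u_{t+1}-u_t)^+=\int_0^1\sum_T\big(d(T)-1\big)\,d\theta$$
over $[0,1]^n$. Here $T$ ranges over the maximal intervals of $\{t:u_t>\theta\}$, and $d(T)=\sum_{t\in T}d_t$.

Every finite interval $T$ satisfies $d(T)\le1$. Otherwise, since $\sum_nu_{n,t}\le1$, we could choose a large $n$ with $u_{n,t}<1$ throughout $T$, and increase $f$ by raising $u_n$ slightly on $T$. As $f(u_n)\ge f(0)=0$, every interval occurring in the integral for $u_n$ satisfies $d(T)=1$.

If all $u_{n,t}$ vanish, then $x_t=0$ and $d_t=1$ for all $t$, which is impossible. So $u_{n,t}>u_{n,t+1}$ for some $n,t$, and some interval $T$ ending at $t$ has $d(T)=1$. It follows that $d_{t+1}\le0$. Thus $x_{t+1}>0$, and
$$\sum_mu_{m,t+1}=1\ge\sum_mu_{m,t}.$$
Consequently $u_{m,t+1}>u_{m,t}$ for some $m$, and some interval $T'$ starting at $t+1$ has $d(T')=1$. Then $d(T\cup T')=2$, a contradiction. $\square$

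**Example 25.** Perfection cannot be omitted from Theorem 7, even if the long rows are pairwise disjoint. Take $b\equiv1$ and, for each $n\ge1$, the rows
$$\{p_{n,1},\dots,p_{n,n}\}\qquad\text{and}\qquad\{t,p_{n,t}\}\quad(1\le t\le n).$$
Suppose a CS optimal pair exists. Let $u_{n,t}$ be its value on $\{t,p_{n,t}\}$, and let $d_t=1-x_t$. As above, $u_n$ maximizes $\sum_td_tu_t-\max_tu_t$, and feasibility forces $\sum_td_t^+\le1$. Hence all periods but at most one are saturated.

Every non-zero $u_n$ must satisfy $\sum_{t\le n}d_t^+=1$ and attain its maximum at each $t$ with $d_t>0$. The constraint at one such $t$ gives $\sum_n\max_tu_{n,t}\le1$. The load in period $t$ comes only from $n\ge t$, so it tends to zero, a contradiction.

The conditions in Assumption 1 are also needed. An infinite star with weights $1-1/n$ has no CS optimal pair. Neither does the star with weights $n$, nor the interval matrix with the infinite rows $\{n,n+1,\dots\}$ and $b\equiv1$.

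Theorem 24 uses two different weights. We have not determined whether Assumption 2 can be dropped for all perfect matrices with finite rows when $b\equiv1$, and our results do not address non-unit costs.
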